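# Cryptographic Hardness of Learning Unions of Two Graph Patterns from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph pattern is a graph in which some edges are distinct variables, to be replaced by graphs. Okada et al. (ALT 2007) learn finite unions of such patterns in polynomial time from equivalence and restricted subset queries, when there are infinitely many edge labels and every variable has two ports. Assume that pseudorandom functions exist in $\mathrm{NC}^1$, as they do if factoring Blum integers is hard. We show that unions of *two* patterns cannot be learned in polynomial time from these queries and membership queries, even with arbitrary polynomial-time evaluable hypotheses, in the following cases: unordered trees and two-terminal series parallel graphs over any finite alphabet; ordered trees over any finite alphabet with at least two labels; and unordered trees over an infinite alphabet, if three-port variables or wildcard edges are allowed. Next we give a simple Formal Graph System for which a single pattern is equally hard over an infinite alphabet. Thus the positive result does not extend to all simple systems.

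## 1 Introduction

Patterns with structured variables describe what tree structured or graph structured data have in common. A variable occupies the place of an edge and stands for any graph attached at its endpoints, called its *ports*. The language of a pattern is the set of graphs obtained by such replacements.

Okada, Matsumoto, Uchida, Suzuki and Shoudai [12] studied finite unions of these languages in Angluin's exact learning model [2]. For ordered trees, unordered trees and two-terminal series parallel (TTSP) graphs, they identify a union of $m$ patterns with $m+1$ equivalence queries and $O(mn^2)$ restricted subset queries, where $n$ bounds the size of the counterexamples. They state this result for every class generated by a simple Formal Graph System (FGS). Their proof uses an infinite alphabet to obtain *compactness* [4]: a pattern language contained in a finite union is contained in one of its members.

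One might hope to relax these conditions by bounding $m$, or by letting the learner use automata or circuits as hypotheses. Both ideas work for linear string patterns. There, $2m+1$ letters suffice for compactness [14], and for fixed $m$ the unions can be predicted with membership queries by way of finite automata [8].

In this paper, we show that for graph patterns the two relaxations do not suffice even together. If $\mathrm{NC}^1$ contains pseudorandom functions, the following targets cannot be learned in polynomial time from equivalence, membership and restricted subset queries, whatever efficiently evaluable hypotheses are used.

1. Unions of two unordered tree patterns, or of two TTSP patterns, over any finite alphabet (Theorem 1).
2. Unions of two unordered tree patterns over an *infinite* alphabet, if variables may have three ports or edges may be wildcards (Theorem 1).
3. Unions of two ordered tree patterns over any finite alphabet with at least two labels (Theorem 2). Here one pattern is learnable, so two is optimal.
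4. Single patterns over an infinite alphabet, for one fixed simple FGS program (Theorem 3).

Subexponentially secure pseudorandom functions give time lower bounds of the form $2^{n^\varepsilon}$. The fourth result conflicts with the general form of Theorem 1 of [12]. We locate the gap and confirm it without any assumption.

The closest earlier negative results are as follows. The lower bounds of [12] apply when equivalence queries return no counterexamples. Amoth, Cull and Tadepalli [1] rule out learning unordered tree patterns from equivalence and subset queries, but their patterns may repeat variables and their hypotheses are patterns or unions of patterns. Hirata, Sakamoto and Arimura [8] reduce DNF to unions of unboundedly many string patterns, without subset queries. We know of no earlier bound for the present classes that allows both arbitrary hypotheses and subset queries.

We borrow three ideas. Pseudorandom functions obstruct learning with membership queries [7], and extensions of them obstruct richer queries [5]. Angluin and Kharitonov [3] neutralize malformed membership queries by giving all of them a fixed answer. Razborov and Rudich [13] let a distinguisher read a whole truth table. Our task is to fit a formula and all of its consistency checks into two patterns, while keeping subset queries answerable from the truth table alone. Nothing similar is possible for first-order tree patterns, whose bounded unions are efficiently learnable [6].

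Section 2 gives definitions and a general reduction. Sections 3, 4 and 5 prove the three theorems, and Section 6 summarizes them.

## 2 Preliminaries

### 2.1 Linear Graph Patterns

Edges carry labels from an alphabet $\Lambda$. All vertices have the same label, which we omit. A *pattern* is a rooted tree or a TTSP graph in which some edges are variables. All variables are distinct, even when we reuse the letters $x,y$. The *size* $|q|$ of a pattern $q$ counts its edges and variables.

In a tree, a variable from $u$ to its child $v$ is replaced by a tree with at least one edge, whose root is identified with $u$ and one of whose leaves is identified with $v$. In an ordered tree, the new branches at $u$ take the position of the variable. In a TTSP graph, a variable is replaced by a TTSP graph attached at its terminals. The set $L(q)$ consists of the *instances* of $q$, obtained by replacing all its variables. We also say that an instance *matches* $q$. For a finite set $S$ of patterns, $L(S)=\bigcup_{q\in S}L(q)$.

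We consider two extensions for unordered trees. A *wildcard* edge, as in tag tree patterns [10], is replaced by one edge with any label. A *three-port* variable, a special case of the hyperedge variables of [15], joins a vertex to two of its children. These children are identified with two distinct leaves of the replacing tree.

We write $G\cdot H$ and $G\parallel H$ for series and parallel composition. For trees, $G\cdot H$ hangs $H$ from the end of the path $G$, and $G\parallel H$ identifies the roots.

### 2.2 Learning Model

A target is a finite set $\mathcal T$ of patterns. A *restricted subset query* asks whether $L(S)\subseteq L(\mathcal T)$ and is answered yes or no. It can be answered one pattern of $S$ at a time. A *membership query* is the special case of one pattern that is itself a graph.

An *equivalence query* submits a hypothesis and receives either yes or a graph on which the hypothesis errs. A hypothesis may be a finite set of patterns, or a member of any representation class that can be evaluated in polynomial time.

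A learner is given a bound on the size of the target. It may be randomized, and must output a correct hypothesis with probability at least $2/3$. It *runs in time* $\tau$ if at every moment it has used at most $\tau(n)$ steps, where $n$ is the maximum of the given bound and the sizes of the counterexamples received so far.

### 2.3 Formulas and Pseudorandom Functions

**Assumption A.** There are distributions on functions $F:\{0,1\}^\lambda\to\{0,1\}$, each function having a Boolean formula of depth $O(\log\lambda)$, that no probabilistic polynomial-time oracle algorithm distinguishes from uniformly random functions with constant advantage.

**Assumption A⁺.** The same holds against time $2^{\lambda^\delta}$, for some $0<\delta<1$.

Naor and Reingold [11] construct pseudorandom functions in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$ from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption. Either therefore implies A.

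We call a class of targets *hard* if A excludes a polynomial-time learner and A⁺ excludes, for some $\varepsilon>0$, a learner running in time $2^{n^\varepsilon}$.

An *$(\ell,d)$-formula* is a complete binary tree of depth $d\ge1$, with $\wedge$ gates at even depths and $\vee$ gates at odd depths. Its leaves are literals $[w_j=b]$, where $1\le j\le\ell$ and $b\in\{0,1\}$. Every De Morgan formula of depth $e$ has an equivalent $(\ell,d)$-formula for each $d\ge2e+2$. To obtain it, push negations down, express constants by two literals, and pad using $\psi=\psi\wedge\psi=\psi\vee\psi$.

A class *conceals formulas* if, for all $\ell,d$, there are graphs $E(w)$ for $w\in\{0,1\}^\ell$, and targets $\mathcal T_{\varphi,z}$ in the class for all $(\ell,d)$-formulas $\varphi$ and $z\in\{0,1\}^\ell$, with the following properties.

- **(C1)** The graphs and targets have size $(\ell2^d)^{O(1)}$, and $E(w)\in L(\mathcal T_{\varphi,z})$ if and only if $\varphi(w)=1$.
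- **(C2)** One can construct $E(w)$ and decide whether it matches a pattern $q$ in time $(2^{\ell+d}|q|)^{O(1)}$.
- **(C3)** An algorithm with the same time bound takes $d$, the truth table of any $f:\{0,1\}^\ell\to\{0,1\}$ and a pattern $q$, and says yes or no. If $\varphi$ computes $f$, this is the correct answer to "$L(q)\subseteq L(\mathcal T_{\varphi,z})$?" for all but at most one $z$.

The parameter $z$ is needed only in Section 5.

**Lemma 1.** *A class that conceals formulas is hard.*

*Proof.* Suppose that a learner runs in time $\tau(n)\ge n$. Choose $d=O(\log\lambda)$ so that, for every $1\le\ell\le\lambda$, each restriction $f(w)=F(w0^{\lambda-\ell})$ of a function in the pseudorandom family has an $(\ell,d)$-formula. The sizes in (C1) are then at most $n=\lambda^\gamma$, where $\gamma$ depends neither on $\ell$ nor on the learner. Put $s=\tau(n)$ and $\ell=\lceil2\log_2s\rceil$. If $\tau$ is a polynomial, or $\tau(n)=2^{n^\varepsilon}$ with $\varepsilon<\delta/\gamma$, then $\ell\le\lambda$ for large $\lambda$.

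The distinguisher reads the truth table of $f$ from its oracle and runs the learner for at most $s$ steps. It answers subset and membership queries by (C3). Whenever a hypothesis is submitted or output, it evaluates the hypothesis on all $E(w)$, and accepts if the values agree with $f$ on at least three quarters of the $w$. Otherwise it answers the equivalence query with the first misclassified $E(w)$. If the run ends without acceptance, it rejects. By (C2) and (C3), it takes time $s^{O(1)}$.

Let $F$ belong to the pseudorandom family, and let $\varphi$ compute $f$. The simulation does not depend on $z$ and applies (C3) to at most $s$ patterns. For uniformly random $z$, it therefore coincides with an initial part of a genuine run on $\mathcal T_{\varphi,z}$, except with probability $s/2^\ell\le1/s$. All its counterexamples have size at most $n$, so such a run is not cut off by the time limit. Hence the distinguisher accepts with probability at least $2/3-1/s$.

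Now let $F$ be uniformly random, and fix the learner's coins. Each answer has at most $2^\ell+2$ possible values. Thus all hypotheses that can occur belong to a set of size $2^{O(s\log s)}$ that does not depend on $f$. By Hoeffding's inequality, each of them passes the agreement test with probability at most $e^{-2^\ell/8}\le e^{-s^2/8}$. The acceptance probability tends to zero. This contradicts A or A⁺, respectively. □

## 3 Hardness Results for Unordered Trees and TTSP Graphs

We treat three settings together.

- **(F)** Unordered trees, or TTSP graphs, over a fixed nonempty finite alphabet.
- **(W)** Unordered trees with wildcards, over an infinite alphabet.
- **(P)** Unordered trees with two-port and three-port variables, over an infinite alphabet.

Fix $a\in\Lambda$. When $\Lambda$ is infinite, fix also a label $\sharp\ne a$.

### 3.1 Tests and Frames

Each setting has a small failure of compactness, given by a pattern $*$ and finitely many patterns called *tests*.

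In (F) and (W), let $*$ be a single variable, $t_0=x\cdot y$ and $t_1=x\parallel y$. There are also *extra* tests: the single constant edges in (F), and the single wildcard in (W).

In (P), let $*$ be a single three-port variable, $t_0=x\cdot(y\parallel y')$ and $t_1=x\parallel y$. There are no extra tests.

The *kind* of a graph is the set of tests it matches. Let $c_b$ be $t_b$ with each variable replaced by an edge labeled $a$. Its kind is $\{t_b\}$.

**Lemma 2.** *The language $L(*)$ is the union of the languages of the tests. From any pattern $q$ one can compute in polynomial time a list $R(q)$ of boundedly many instances, such that the kind of every instance of $q$ contains the kind of a member of $R(q)$.*

*Proof.* In (F) and (W), a graph with more than one edge matches $t_0$ or $t_1$, and a single edge matches an extra test. If $q$ is a single variable, list $c_0$, $c_1$ and an instance of each extra test. Otherwise list the graph obtained by replacing every variable and wildcard by an $a$-edge. Every test that this graph matches is matched by all instances of $q$.

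In (P), $L(*)$ consists of the trees with a branching vertex. Such a tree matches $t_1$ if its root branches, and $t_0$ if another vertex branches. Let $G_b$ be obtained from $q$ by replacing two-port variables by $a$-edges and three-port variables by $c_b$. We list $G_0$ and $G_1$. If some instance of $q$ fails $t_1$, then only one edge or variable leaves the root of $q$, so $G_0$ fails $t_1$. If some instance fails $t_0$, then no nonroot vertex of $q$ has two children, so $G_1$ fails $t_0$. If one instance fails both, then $q$ is a path and $G_0=G_1$ fails both. □

A *frame* is a rooted unordered tree whose vertices are colored by positive integers. Its leaves, called *cells*, have odd colors, and its inner vertices have even colors. A *filling* places a pattern or graph of positive size in each cell.

We encode a filled frame recursively. For a vertex of color $k$, let $G_1,\dots,G_p$ be the encodings of its children. For a cell, let $p=1$ and let $G_1$ be its content. The encoding of the vertex is

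$$\underbrace{a\parallel\dots\parallel a}_{k}\parallel(a\cdot G_1)\parallel\dots\parallel(a\cdot G_p)$$

in the case of trees, and

$$\underbrace{a\cdots a}_{k}\cdot\bigl(a\parallel(a\cdot G_1\cdot a)\parallel\dots\parallel(a\cdot G_p\cdot a)\bigr)$$

in the case of TTSP graphs. We identify a filling with its encoding.

**Lemma 3.** *Let $\Phi$ be a frame.*

1. *The instances of a filling $q$ of $\Phi$ are exactly the fillings $Y$ of $\Phi$ by graphs for which some color-preserving automorphism $\pi$ satisfies $Y(\pi c)\in L(q(c))$ for every cell $c$.*
2. *Given any pattern $q$, one can in polynomial time either write $q$ as a filling of $\Phi$, or find an instance of $q$ that is not a filling of $\Phi$.*

*Proof.* An encoding determines $k$ and the multiset of the $G_i$. For trees, count the leaf children of the root and take the subtrees at the other children. For TTSP graphs, use the unique series-parallel decomposition, which is computable in polynomial time [17]. The parity of $k$ tells whether to continue decoding. So the filled frame is determined up to isomorphism. Since substitution acts inside cells, (1) follows.

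For (2), let $\Delta\ge2$ bound the numbers $k+p$ in $\Phi$. Replace each wildcard by a $\sharp$-edge. Replace each variable by a star with $\Delta+1$ leaves in the tree case, and by two parallel edges in the TTSP case. If the result is not a filling of $\Phi$, output it.

Otherwise consider the edges outside the cells. They have label $a$ and no parallel mates, and in a tree they leave vertices with at most $\Delta$ children. Hence every replacing graph lies within one cell. Undoing the replacements writes $q$ as a filling. □

### 3.2 The Two Patterns

Fix $\ell$ and $d$. The frame $B$ consists of a complete binary tree of depth $d$, whose vertices we call *nodes*, with the following cells attached.

- Every node has a *mark* cell.
- Every node of depth $d$ has $2\ell$ *literal* cells, named $(j,b)$.
- The root has $\ell$ *input* cells, named $1,\dots,\ell$, and one *flag* cell.

Nodes have color 2. Cells are colored by their names, using odd numbers of size $O(\ell)$. The automorphisms of $B$ are thus those of the binary tree, each node carrying its cells along. A *block* is a filling of $B$.

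An assignment of bits to the cells other than the flag is *valid for $w$* if it satisfies these conditions.

- **(V1)** The input cells hold $w$, and the root has mark 1.
- **(V2)** The children of a node with mark 0 have mark 0. For a node with mark 1 and depth less than $d$, both children have mark 1 if the depth is even, and exactly one does if it is odd.
- **(V3)** At a node of depth $d$ with mark 0, all literal cells hold 1. At such a node with mark 1, cell $(j,b)$ holds 1 if and only if $w_j=b$.

A block of graphs is *admissible* if every cell has nonempty kind. An admissible block *represents $w$* if, for some assignment $\beta$ valid for $w$, every cell $c$ other than the flag has kind $\{t_{\beta(c)}\}$. Fix a block $V_w$ that represents $w$, uses only $c_0$ and $c_1$, and has $c_0$ in the flag.

We next define blocks $g_1,\dots,g_r$, called *guards*. Each has tests in at most three cells, never in the flag, and has $*$ elsewhere. Writing $t_b$ for the bit $b$, we take one guard for each of the following violations:

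- mark 0 at the root;
- for each depth less than $d$, each combination of three marks forbidden by (V2);
- for each $(j,b)$, each combination of input $j$, a mark at depth $d$ and that node's cell $(j,b)$ forbidden by (V3);
- for each extra test and each orbit of cells other than the flag, that test in a cell of the orbit.

Automorphisms move a violation to any node of the same depth, so one position per violation suffices. Hence $r=O(\ell+d)$.

For an $(\ell,d)$-formula $\varphi$, identify its tree with the nodes of $B$. The block $p_\varphi$ has $t_1$ in cell $(j,b)$ of each leaf labeled $[w_j=b]$, and $*$ in every other cell.

**Lemma 4.** *An admissible block $Y$ matches no guard if and only if it represents some $w$. In that case it matches $p_\varphi$ if and only if $\varphi(w)=1$.*

*Proof.* Validity is invariant under automorphisms, so a block that represents a string matches no guard.

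Conversely, let $Y$ match no guard. Outside the flag, every kind is a nonempty subset of $\{t_0,t_1\}$, and every way of selecting one bit from each kind is valid. But two valid assignments cannot differ in exactly one cell. The root mark is fixed, and any other mark is determined by those of its parent and sibling. A literal cell is determined by its node's mark and the inputs. An input is determined by the literal cells of a node of depth $d$ with mark 1, and such a node exists. Hence all these kinds are singletons, and $Y$ represents a string $w$.

Say that a subformula $\psi$ *fits* a node $v$ of the same depth if some isomorphism from the tree of $\psi$ to the subtree at $v$ sends each literal to a node whose corresponding cell holds 1. Every subformula fits a node with mark 0. By induction from the leaves, $\psi$ fits a node with mark 1 exactly when $\psi(w)=1$. Indeed, at an $\wedge$ gate both arguments must go to children with mark 1. At an $\vee$ gate either argument can go to the child with mark 1, and the other then fits automatically. Now apply Lemma 3(1). □

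For $f:\{0,1\}^\ell\to\{0,1\}$, let $A_f$ be the set of admissible blocks that do not represent a zero of $f$. If $\varphi$ computes $f$, Lemma 4 gives, for admissible $Y$,

$$Y\in A_f\iff Y\text{ matches one of }p_\varphi,g_1,\dots,g_r.\tag{1}$$

Let $g_0$ have $t_1$ in the flag and $*$ elsewhere. For $j\ge1$, let $g'_j$ be $g_j$ with $t_1$ in the flag. Then $L(g'_j)=L(g_0)\cap L(g_j)$.

Let $\Phi$ be a root of color 2 with $r+1$ copies of $B$ below it, and write its fillings as unordered lists of blocks. Our target consists of

$$g=[g_0,g_1,\dots,g_r]\qquad\text{and}\qquad h_\varphi=[p_\varphi,g'_1,\dots,g'_r].$$

Fix instances $H_j$ of $g'_j$ with cells of bounded size, and put $E(w)=[V_w,H_1,\dots,H_r]$. These patterns and graphs have size $O((\ell+d)\ell^22^d)$. Finally, define

$$K_f=L(g)\ \cup\ \{[Y_0,\dots,Y_r]: Y_0\in A_f,\ Y_j\in L(g'_j)\text{ for }j\ge1\}.$$

The next lemma says that the target language depends on $\varphi$ only through its truth table.

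**Lemma 5.** *If $\varphi$ computes $f$, then $L(\{g,h_\varphi\})=K_f$. Moreover, $E(w)\in K_f$ if and only if $f(w)=1$.*

*Proof.* Instances of $p_\varphi$ are admissible by Lemma 2, so (1) gives $L(h_\varphi)\subseteq K_f$.

Conversely, let $Y_0\in A_f$ and $Y_j\in L(g'_j)$ for $j\ge1$. If $Y_0$ matches $p_\varphi$, then $[Y_0,\dots,Y_r]$ matches $h_\varphi$. Otherwise $Y_0$ matches a guard $g_j$. Pair $Y_0$ with $g_j$, pair $Y_j$ with $g_0$, and pair every other $Y_i$ with $g_i$. This shows that the graph matches $g$.

The block $V_w$ matches none of $g_0,\dots,g_r$, and hence no $g'_j$. So $E(w)\in K_f$ exactly when $V_w\in A_f$. □

### 3.3 Answering Subset Queries

**Lemma 6.** *Given the truth table of $f$ and a pattern $q$, one can decide whether $L(q)\subseteq K_f$ in time $(2^{\ell+d}|q|)^{O(1)}$.*

*Proof.* Every member of $K_f$ is a filling of $\Phi$. By Lemma 3(2), we may assume that $q=[q_0,\dots,q_r]$.

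Membership in $K_f$ depends only on the kinds of the cells, and is preserved when kinds are enlarged. This is clear for the conditions given by patterns. For $A_f$, note that if an enlargement of an admissible block represents $w$, so does the block itself. By Lemma 2, it therefore suffices to examine the instances whose cells come from the lists $R(\cdot)$.

Define the *profile* of a block to be $\bot$ if it is not admissible. Otherwise its profile consists of the kinds of its input cells and the set of $j\in\{0,\dots,r\}$ for which it matches $g_j$. The profile determines membership in each $L(g_j)$ and $L(g'_j)$. By Lemma 4, it also determines membership in $A_f$.

We first compute the profiles attainable from each $q_i$. The profile $\bot$ is attainable if some list contains a graph of empty kind. For the other profiles, discard such graphs and enumerate the $2^{O(\ell)}$ choices for the input and flag cells. Once these are fixed, $g_j$ is matched exactly when its tests are met at some node. This event depends only on that node's cells and its children's marks.

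Working upward, compute for each node $v$ all attainable pairs

(the content of the mark of $v$, the set of $j$ whose tests are met in the subtree at $v$).

At depth $d$, enumerate the $2^{O(\ell)}$ choices for the node's cells. At any other node, combine the tables of its two children with each choice of its mark. Each table has $O(2^r)$ entries, so this takes $2^{O(\ell+d)}$ steps.

It remains to combine the blocks. By Hall's theorem, $[Y_0,\dots,Y_r]\notin L(g)$ if and only if there are $I,J\subseteq\{0,\dots,r\}$ with

$$|I|+|J|>r+1\quad\text{and}\quad Y_i\notin L(g_j)\ \text{ for all } i\in I,\ j\in J.$$

Nonmembership in the second part of $K_f$ is likewise witnessed by a pair $I',J'$, relative to the sets $A_f,L(g'_1),\dots,L(g'_r)$. Enumerate the at most $16^{r+1}$ choices of $I,J,I',J'$. Each choice imposes a separate condition on the profile of each block. Since $q$ is linear, its blocks are instantiated independently, and the computed profiles tell whether all these conditions can be met. □

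**Theorem 1.** *In each of the settings (F), (W) and (P), unions of two patterns have no polynomial-time learner under Assumption A. Under A⁺, there is $\varepsilon>0$ such that they have no learner running in time $2^{n^\varepsilon}$.*

*Proof.* Take $\mathcal T_{\varphi,z}=\{g,h_\varphi\}$. Lemmas 5 and 6 give (C1) and (C3). For TTSP graphs, (C2) holds because matching a linear TTSP pattern takes polynomial time [16].

For trees, decide bottom-up, for each vertex $u$ of $q$ and $v$ of $E(w)$, whether the subtree at $v$ matches the subpattern at $u$. The branches at $v$ must be partitioned among the edges and variables leaving $u$. An edge must receive one matching branch. A variable must receive branches that contain pairwise incomparable vertices, one for each child port, whose subtrees match the subpatterns at those ports. Vertices of $E(w)$ have $O(\ell+d)$ children, so dynamic programming over sets of branches meets the bound in (C2). Lemma 1 completes the proof. □

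## 4 Hardness Results for Ordered Trees

Let $\Lambda$ be finite and contain $0$ and $1$. Branches can no longer be permuted, so we use shifts instead.

Write $(\alpha_1,\dots,\alpha_p)$ for a root with the listed branches. A branch $c$ is an edge labeled $c$ ending in a leaf, and $cP$ is such an edge followed by $P$. A branch $x$ is a variable ending in a leaf, and so stands for any nonempty sequence of branches. Put

$$\langle P_1,\dots,P_p\rangle=(x,0P_1,\dots,0P_p,y),\qquad \lfloor P_1,\dots,P_p\rfloor=(0,0P_1,\dots,0P_p,0).$$

Let $\langle P\rangle^i$ be the result of applying $\langle\cdot\rangle$ to $P$ exactly $i$ times.

In this section, $V_w$ is a tree with *nodes* on levels $0,\dots,D-1$, where $D=3\ell+d$. A node on level $i$ has the form $(m,0T_1,\dots,0T_p,e)$, where the $T_k$ are nodes on level $i+1$. We call $m$ its *mark* and $e$ its *bit*. They are specified as follows, with $\delta_b=(b+1)\ell+d$.

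- We have $p=3$ for $\ell\le i<\ell+d$, $p=0$ for $i=D-1$, and $p=1$ otherwise.
- The root has mark 1. Children inherit their parent's mark, with one exception: for odd $i<d$, the children of a node with mark 1 on level $\ell+i$ have marks $0,1,0$.
- For $1\le j\le\ell$, the node on level $j-1$ has bit $w_j$. A node with mark 1 on level $j-1+\delta_b$ has bit $[w_j=b]$. All other bits are 1.

Translate a literal $[w_j=b]$ into $\langle(x,1)\rangle^{j-1+b\ell}$. Translate a gate whose arguments have translations $P,P'$ into $\langle P,P'\rangle$. Let $p_\varphi=\langle P\rangle^\ell$, where $P$ is the translation of $\varphi$.

The translation of a subformula at depth $i$ is matched by every node with mark 0 on level $\ell+i$. By induction, it is matched by a node with mark 1 on that level exactly when the subformula is true. Indeed, $\langle P,P'\rangle$ uses two adjacent children. Their marks are $1,1$ at an $\wedge$ gate, and either $0,1$ or $1,0$ at an $\vee$ gate. Thus

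$$V_w\in L(p_\varphi)\iff\varphi(w)=1.\tag{2}$$

The *outline* of a tree with at least one edge is "wide" if its root has at least six branches. Otherwise it records, for each branch in order, its label and either the label of the first edge below it or the fact that it ends in a leaf.

There are finitely many outlines. The trees with a given outline form a finite union of languages of patterns whose variables all end in leaves. To see this, note that six variables describe the wide trees, and that $(c)$, $(c(x))$, $(c,y)$ and $(c(x),y)$ together describe the trees whose first edge has label $c$. Fix such patterns for all outlines and call them *basic*.

The *guards* $g_1,\dots,g_r$ are now the following $O(\ell+d)$ patterns:

- $\langle\kappa\rangle^i$, for $i<D$ and each basic $\kappa$ whose outline is not that of a node on level $i$ of any $V_w$;
- $\langle(x,\,0\langle\kappa\rangle^{\delta_b-1},\,v)\rangle^{j-1}$, for $1\le j\le\ell$, $b,v\in\{0,1\}$, and each basic $\kappa$ whose outline has mark 1 and bit $1-[v=b]$.

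Choose an instance $G_j$ of $g_j$ of minimum size, and put $H=\lfloor G_1,\dots,G_r\rfloor$. Define

$$C(Y)=\lfloor\,\underbrace{H,\dots,H}_{r-1},\lfloor Y\rfloor,\underbrace{H,\dots,H}_{r-1}\,\rfloor,$$

$$g=\bigl\langle\langle g_1\rangle,\dots,\langle g_r\rangle\bigr\rangle,\qquad h_\varphi=C(p_\varphi),\qquad E(w)=C(V_w).$$

These have size $(\ell2^d)^{O(1)}$.

**Lemma 7.** *No $E(w)$ matches $g$, and $L(\{g,h_\varphi\})=L(g)\cup\{E(w):\varphi(w)=1\}$.*

*Proof.* No $V_w$ matches a guard. Conversely, let $Y$ have an edge and match no guard. By induction on the level, the first family of guards forces the shape and the marks of the trees $V_w$, and all bits that do not depend on $w$. Read $w$ from the first $\ell$ levels. The second family forces the remaining bits, so $Y=V_w$.

A match of $C(Y)$ with $g$ selects $r$ consecutive branches among the $2r-1$ inner branches at the root. Every such window contains $\lfloor Y\rfloor$, and it can do so in any position. Since $H$ matches every $\langle g_j\rangle$, the tree $C(Y)$ matches $g$ exactly when $Y$ matches a guard. The instances of $h_\varphi$ are the trees $C(Y)$ with $Y\in L(p_\varphi)$, so (2) proves the lemma. □

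**Lemma 8.** *Conditions (C2) and (C3) hold for $\mathcal T_{\varphi,z}=\{g,h_\varphi\}$.*

*Proof.* Every ordered tree is built from single vertices by the operations $T\oplus_cT'$, which append the branch $cT'$ at the root of $T$. A *piece* of a pattern or tree consists of a vertex and an initial segment, possibly empty, of its branches.

Up to renaming variables, $g$ has only $O(\ell+d)$ pieces. Its root contributes $O(r)$, and all its other vertices have bounded degree. Moreover, each subpattern of a guard either lies within a basic pattern or arises from one of boundedly many patterns by applying $\langle\cdot\rangle$ at most $D$ times.

Let the *state* of a tree $T$ record which pieces of $g$ it matches. Let it also record $T$ itself if $T$ is a piece of some $E(w)$. There are $2^{O(\ell+d)}$ states.

The state of $T\oplus_cT'$ is computable from $c$ and the states of $T$ and $T'$. A piece ending in a constant branch is checked componentwise. A piece $P^+$, consisting of $P$ followed by a variable, is matched exactly when $T$ matches $P$ or $P^+$. Here we use that all variables of $g$ end in leaves. Finally, $T\oplus_cT'$ can be a piece of $E(w)$ only if $T$ and $T'$ are.

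We can thus compute all attainable states. For sets $S,S'$ of such states, let $\mathrm{ext}(S,S')$ be the set of states obtained from a tree with state in $S$ by appending a sequence of branches, one of which leads to a tree with state in $S'$. This is a reachability computation.

Now compute the states of the instances of each piece of a query $q$, in order of size. Appending a constant branch is one application of $\oplus_c$. Suppose that we append a variable to a piece with state set $S$, and that the subpattern below the variable has state set $S'$. Let $U$ be the least set with

$$U\supseteq S'\cup\mathrm{ext}(\{\sigma_0\},U),$$

where $\sigma_0$ is the state of a single vertex. Then $U$ is the set of states of trees having a full subtree with state in $S'$, and the new piece has state set $\mathrm{ext}(S,U)$.

All this takes time polynomial in $|q|$ and the number of states. The final set tells which $E(w)$ match $q$. Together with Lemma 7 and the truth table, it tells whether $L(q)$ is contained in the target language. □

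Lemmas 1, 7 and 8 give the following theorem.

**Theorem 2.** *Over any finite alphabet with at least two labels, unions of two ordered tree patterns have no polynomial-time learner under Assumption A. Under A⁺, there is $\varepsilon>0$ such that they have no learner running in time $2^{n^\varepsilon}$.*

A single ordered pattern is learnable by a known argument (cf. [9]). Obtain a positive example, and contract edges for as long as it stays positive. A replacing tree with two or more edges always has an edge that can be contracted, so the result has the shape of the target. Changing the label of each edge in turn then reveals the variables.

## 5 A Hard Simple FGS Program

We return to the setting of [12]. The alphabet is infinite, variables have two ports, and there are no wildcards. A *simple* FGS rule either generates one edge, or has a head consisting of variables, each supplied by one predicate in the body.

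For a program $\Gamma$, the graphs under consideration are those it generates, with arbitrary edge labels. Target and query patterns belong to the set $\mathcal{GP}(\Gamma)$, obtained from these graphs by turning edges into variables. The language $L_\Gamma(q)$ consists of the instances of $q$ among these graphs.

We use unordered trees, with $*=x$ and only the tests $t_0=x\cdot y$ and $t_1=x\parallel y$. A block is now admissible exactly when no cell is a single edge. Lemma 4 and equation (1) remain true, since their proofs use only that every admissible cell matches $*$. The tree $\top=a\parallel(a\cdot a)$ matches both tests.

Ignoring edge labels, let $\mathcal C$ consist of the encodings of filled frames of the following two types.

- **Type I.** No cell is a single edge. All cells have the shape $\top$, except possibly those below one inner child of the root.
- **Type II.** Every cell is a single edge or has the shape $c_0$ or $c_1$.

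**Lemma 9.** *Some simple FGS program $\Gamma_0$ generates $\mathcal C$.*

*Proof.* Consider the following properties of a tree:

- being a single vertex, a single edge, $c_0$, $c_1$ or $\top$;
- encoding a filled frame whose root is a cell, or is an inner vertex, and all of whose cells lie in $X$.

Here $X$ ranges over $\{\top\}$, the set of trees with at least two edges, and $\{a,c_0,c_1\}$. Count the children of the root according to which of these properties their subtrees have, recording each count up to 3 and modulo 2. Call this record the *state* of the tree. It determines each listed property, as well as membership in $\mathcal C$. Hence the state of $a\cdot G$ depends only on that of $G$, and the state of $G\parallel H$ depends only on those of $G$ and $H$.

Take one predicate for each state, and an auxiliary predicate generating only an edge. Add a rule generating an edge in its state, a rule with head $x\cdot y$ for each transition $G\mapsto a\cdot G$, and a rule with head $x\parallel y$ for each pair of states. As in the programs of [12], two special vertex labels mark the ports, here the root and a leaf. For each accepting state, a rule whose head is one variable passes the tree to the start predicate and resets these two labels. All these rules are simple. □

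**Theorem 3.** *Over an infinite alphabet, single patterns in $\mathcal{GP}(\Gamma_0)$ have no polynomial-time learner under Assumption A, where subset queries range over $\mathcal{GP}(\Gamma_0)$ as in [12]. Under A⁺, there is $\varepsilon>0$ such that they have no learner running in time $2^{n^\varepsilon}$.*

*Proof.* Use the blocks of Section 3.2. Let $\Psi$ be a root of color 2 with $r+1$ copies of $B$ and $\ell$ *password* cells of colors $1,3,\dots,2\ell-1$. Let $\top_B$ be the block filled with $\top$. Define the target pattern and the examples by

$$u_{\varphi,z}=[p_\varphi,g_1,\dots,g_r;\ t_{z_1},\dots,t_{z_\ell}],\qquad E(w)=[V_w,\top_B,\dots,\top_B;\ \top,\dots,\top].$$

The former has Type II and the latter has Type I.

In a Type I filling of $\Psi$, the password cells match both tests, and at least $r$ blocks match all of $p_\varphi,g_1,\dots,g_r$. Let $\varphi$ compute $f$. By (1), such a filling matches $u_{\varphi,z}$ exactly when all its blocks lie in $A_f$. This proves (C1). Condition (C2) follows as in Theorem 1.

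For $q\in\mathcal{GP}(\Gamma_0)$, let $q^\sharp$ be obtained by replacing every variable by a $\sharp$-edge. Then

$$L_{\Gamma_0}(q)\subseteq L_{\Gamma_0}(u_{\varphi,z})\iff q^\sharp\in L(u_{\varphi,z}).$$

The forward direction holds because $q^\sharp\in L_{\Gamma_0}(q)$. For the converse, the target contains no $\sharp$, so each $\sharp$-edge lies within a replacing tree and can itself be replaced there.

The algorithm for (C3) says yes exactly when $q^\sharp$ is a Type I filling of $\Psi$ with all blocks in $A_f$. It can err only if $q^\sharp$ is a Type II filling of $\Psi$. In that case each password cell matches at most one test, so $q^\sharp$ matches $u_{\varphi,z}$ for at most one $z$. Lemma 1 completes the proof. □

Theorem 1 of [12] is stated for all simple programs. The proof of Lemma 6 there asserts that a pattern strictly below a target pattern can be generalized by undoing one rule, without leaving $\mathcal{GP}(\Gamma)$. This step fails for $\Gamma_0$: no cell can shrink to a single variable until the whole password has been guessed. The same example confirms the failure without cryptography.

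**Corollary 1.** *A deterministic learner for single patterns in $\mathcal{GP}(\Gamma_0)$, whose subset queries and hypotheses are finite subsets of $\mathcal{GP}(\Gamma_0)$, needs time $2^{\Omega(n^{1/3})}$.*

*Proof.* Let $d=2$ and let $\varphi$ be a tautology. The targets and the $E(w)$ have size $O(\ell^3)$. Answer subset and membership queries with the algorithm above.

Consider a hypothesis with fewer than $2^\ell$ patterns. If the algorithm rejects one of its patterns $q$ with $|q|\le|E(w)|$, return $q^\sharp$. Otherwise, every pattern of the hypothesis that is matched by some $E(w)$ is a Type I filling of $\Psi$. Its block paired with $V_w$ has no single-edge cell, and therefore has the shape of $V_w$. This is its only block not shaped like $\top_B$, so the pattern determines $w$. Hence some $E(w)$ is uncovered, and we return it.

Treat the output as one more hypothesis. Each pattern that the learner writes excludes at most one $z$. If it writes fewer than $2^\ell$ in all, some target is consistent with every answer, and the output is wrong for that target. □

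This example does not affect the results of [12] for ordered trees, unordered trees and TTSP graphs.

## 6 Conclusion

For unordered trees and TTSP graphs, we have turned failures of compactness of constant size into cryptographic hardness for unions of two patterns. For ordered trees over finite alphabets with at least two labels, shifts have the same effect. A simple FGS program can make even one pattern hard. Table 1 summarizes the results. Our simulations do not cover superset queries, and we have not settled the case of ordered trees with three-port variables over an infinite alphabet.

**Table 1.** Learning from equivalence, membership and restricted subset queries. "Hard" assumes A and allows arbitrary polynomial-time evaluable hypotheses.

| Patterns | Edge labels | Target | Status |
|---|---|---|---|
| Ordered trees, unordered trees, TTSP | infinite | finite union | Polynomial [12] |
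| Unordered trees, TTSP | finite | two patterns | Hard (Theorem 1) |
| Unordered trees with three ports or wildcards | infinite | two patterns | Hard (Theorem 1) |
| Ordered trees | finite, at least 2 | one pattern | Polynomial (cf. [9]) |
| Ordered trees | finite, at least 2 | two patterns | Hard (Theorem 2) |
| $\mathcal{GP}(\Gamma_0)$ | infinite | one pattern | Hard (Theorem 3) |

## References

1. Amoth, T.R., Cull, P., Tadepalli, P.: On exact learning of unordered tree patterns. Machine Learning 44, 211–243 (2001)
2. Angluin, D.: Queries and concept learning. Machine Learning 2, 319–342 (1988)
3. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. 50, 336–355 (1995)
4. Arimura, H., Shinohara, T., Otsuki, S.: Polynomial time algorithm for finding finite unions of tree pattern languages. In: NIL-91. LNCS 659, pp. 118–131 (1993)
5. Cohen, A., Goldwasser, S., Vaikuntanathan, V.: Aggregate pseudorandom functions and connections to learning. ECCC Report TR15-009 (2015)
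6. Goldman, S.A., Kwek, S.S.: On learning unions of pattern languages and tree patterns. In: ALT 1999 (1999)
7. Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. J. ACM 33, 792–807 (1986)
8. Hirata, K., Sakamoto, H., Arimura, H.: A catalog for prediction-preserving reducibility with membership queries on formal languages. RIMS Kôkyûroku 1205 (2001)
9. Matsumoto, S., Suzuki, Y., Shoudai, T., Uchida, T., Miyahara, T.: Polynomial time learnabilities of tree patterns with internal structured variables from queries. RIMS Kôkyûroku 1325 (2003)
10. Miyahara, T., Suzuki, Y., Shoudai, T., Uchida, T., Takahashi, K., Ueda, H.: Discovery of frequent tag tree patterns in semistructured web documents. In: PAKDD 2002. LNCS 2336, pp. 341–355 (2002)
11. Naor, M., Reingold, O.: Number-theoretic constructions of efficient pseudo-random functions. J. ACM 51, 231–262 (2004)
12. Okada, R., Matsumoto, S., Uchida, T., Suzuki, Y., Shoudai, T.: Exact learning of finite unions of graph patterns from queries. In: ALT 2007. LNCS 4754, pp. 298–312 (2007)
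13. Razborov, A.A., Rudich, S.: Natural proofs. J. Comput. Syst. Sci. 55, 24–35 (1997)
14. Sato, M., Mukouchi, Y., Zheng, D.: Characteristic sets for unions of regular pattern languages and compactness. In: ALT 1998. LNCS 1501, pp. 220–233 (1998)
15. Uchida, T., Shoudai, T., Miyano, S.: Parallel algorithm for refutation tree problem on formal graph systems. IEICE Trans. Inf. Syst. E78-D(2), 99–112 (1995)
16. Takami, R., Suzuki, Y., Uchida, T., Shoudai, T., Nakamura, Y.: Polynomial time inductive inference of TTSP graph languages from positive data. In: ILP 2005. LNCS 3625, pp. 366–383 (2005)
17. Valdes, J., Tarjan, R.E., Lawler, E.L.: The recognition of series parallel digraphs. SIAM J. Comput. 11, 298–313 (1982)
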